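\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}

\title{Detection power of two spectral randomness tests against periodically biased bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Iwasaki and Umeno proposed the variance of the power spectrum as a replacement for the Discrete Fourier Transform Test (DFTT) of NIST SP800-22, and found by simulation that it detects one periodic defect better.
We ask whether it is better for every periodic defect.
For independent bits whose biases repeat at least four times within the sequence, we prove that the variance of the full spectrum is asymptotically at least as powerful as DFTT.
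When its statistic moves by a bounded number of standard deviations, that of DFTT moves by at most $0.4710\ldots$ times as many, and this constant is optimal.
With three repetitions, the ranking can be reversed.
For the defect used in the simulation, with length $n$ and period of order $\sqrt n$, we derive both limiting power functions.
They depend on the common divisors of the length and the period, and at certain periods the limiting power of DFTT equals its significance level.
\end{abstract}

\section{Introduction}
A randomness test has to do two things.
It should reject ideal random sequences at the prescribed rate, and it should reject defective sequences as often as possible.
This paper concerns the second requirement for two tests whose purpose is to find periodicity.

The first is the Discrete Fourier Transform Test (DFTT) of NIST SP800-22 \cite{NIST}.
It treats a sequence $x_0,\dots,x_{n-1}\in\{-1,1\}$ in three steps.
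\begin{enumerate}
\item Form the power spectrum $I_j=\frac1n\big|\sum_{l}x_le^{2\pi ijl/n}\big|^2$.
\item Let $N_1$ be the number of $j$ with $0\le j<n/2$ and $I_j<\log20$.
\item Reject the sequence when $|d|$ is large, where
\begin{align*}
d=\frac{N_1-0.95\,n/2}{\sqrt{(0.95)(0.05)\,n/a}}.
\end{align*}
\end{enumerate}
The constant $a$ was originally $2$.
Kim et al.\ \cite{Kim} and Hamano \cite{Hamano} found this value to be wrong.
Simulations led to $a=4$ \cite{Kim} and later to $a=3.8$ \cite{Pareschi}.
Iwasaki \cite{Iwasaki} obtained $a\approx3.7903$ by assuming that the spectrum is uniformly distributed on a simplex.

The second test is due to Iwasaki and Umeno \cite{IU}, and we call it the \emph{variance test}.
It rejects when $|\tilde V|$ is large, where
\begin{align*}
\tilde V=\frac{1}{\sqrt{8n}}\sum_{j=0}^{n-1}(I_j^2-2).
\end{align*}
They showed that $\tilde V$ is asymptotically standard normal for fair bits.
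To compare the two tests, they overwrote every $T$-th bit by $-1$ and $1$ alternately, as Okada and Umeno \cite{Okada} had done.
We call this defect the \emph{comb}.
The variance test detected it up to larger $T$ than DFTT did.

That experiment raises the following questions.
\begin{itemize}
\item Is the variance test better for every periodic defect, or only for the comb?
\item How large is its advantage?
\item For which $T$ does each test detect the comb?
\end{itemize}
We know of no theoretical answer to them.
The limit theorems for the empirical distribution of the spectrum in \cite{KM,FS} concern identically distributed variables under smoothness conditions which bits do not satisfy.
Schmidtke and Vetter \cite{SV} study periodically biased bits, but with a different test.

In this paper, the bits are independent and have arbitrary means $b_l=\E x_l\in[-1,1]$.
An overwritten bit has $b_l=\pm1$.
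We say that the bias $b$ has period $P$ if $b_{l+P}=b_l$ for $0\le l<n-P$.
The period need not divide $n$.
We compare the tests as $n\to\infty$ at the same asymptotic significance level, so the choice of $a$ plays no role.
Our answers are as follows.
\begin{itemize}
\item If $P\le n/4$, the variance test is asymptotically at least as powerful as DFTT, whatever the shape and strength of the bias.
As long as the shift of $\tilde V$ is bounded, the standardized shift of DFTT is asymptotically at most $0.4710\ldots$ times as large (Theorem \ref{thm:four}).
\item If $n=3P+1$, there are biases which DFTT detects with probability as close to $1$ as we like, while the power of the variance test tends to its level (Theorem \ref{thm:three}).
\item The critical scale for the comb is $T\asymp\sqrt n$.
On this scale we find both power functions, and DFTT has a blind spot (Theorem \ref{thm:comb}).
\end{itemize}

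Section 2 derives the joint limit distribution of the two statistics for biased bits.
Section 3 compares the tests for general periodic bias.
Section 4 evaluates their power for the comb, and Section 5 concludes.

\section{Test statistics of biased sequences}
\subsection{Notation}
We write $e(t)=e^{2\pi it}$ and $\hat y_j=n^{-1/2}\sum_ly_le(jl/n)$, so that $I_j=|\hat x_j|^2$.
Frequencies are taken modulo $n$, and $\sum_j$ runs over all $n$ of them.
Put $J=\{j:0<j<n/2\}$.
The bias may depend on $n$.
We measure it by
\begin{align*}
\lambda_j=|\hat b_j|^2,\qquad
\eps=\frac1n\sum_lb_l^2=\frac1n\sum_j\lambda_j,\qquad
W=\sum_j\lambda_j^2\ \ge\ n\eps^2 .
\end{align*}

Let $G$ be a standard complex Gaussian variable, with $\E|G|^2=1$.
Let $\gamma$ be its law and $\|\cdot\|$ the norm of $L^2(\gamma)$.
If $L_m$ is the Laguerre polynomial and $\ell_m=(-1)^mL_m$, the functions $\ell_m(|z|^2)$ form an orthonormal basis of the radial functions in $L^2(\gamma)$.

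Fix a \emph{step function} $f$, by which we mean a non-constant finite linear combination of $1$ and indicators $1_{[u,\infty)}$ with $u>0$.
Expand it as $f=\sum_mc_m\ell_m$, and put
\begin{align*}
\sigma^2=\sum_{m\ge2}c_m^2,\qquad r=\frac{c_2}{\sigma},\qquad
D=\frac{1}{\sigma\sqrt{n/2}}\sum_{0\le j<n/2}\big(f(I_j)-c_0\big).
\end{align*}
The density of $|\sqrt\lambda+G|^2$ relative to that of $|G|^2$ is $\sum_m\ell_m\lambda^m/m!$.
Hence
\begin{align*}
Q(\lambda):=\E f(|\sqrt\lambda+G|^2)=\sum_mc_m\frac{\lambda^m}{m!}.
\end{align*}
Let $\psi(\lambda)=Q(\lambda)-c_0-c_1\lambda$.
We shall show that the bias shifts $\tilde V$ and $D$ by
\begin{align}
\Delta=\frac{W-2n\eps^2}{\sqrt{8n}}\qquad\text{and}\qquad
\delta=\frac{\sum_j\psi(\lambda_j)-c_2n\eps^2}{\sigma\sqrt{2n}}
\label{shifts}
\end{align}
respectively, provided that $W=O(\sqrt n)$.

\subsection{Average and variance of $\tilde V$}
We begin with a general variance bound.
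Let $y_l$ be independent centered real variables with $|y_l|\le3$.
Let $p_j$ be real polynomials on $\mathbb C=\mathbb R^2$ of degree at most $K$, whose non-constant coefficients are at most $a_j$ in absolute value.
Then
\begin{align}
\Var\sum_jp_j(\hat y_j)\le C_K\sum_ja_j^2. \label{ES}
\end{align}
To prove this, call the sum $F$, and let $F_l$ be its value when $y_l$ is replaced by $0$.
The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that $\Var F\le\sum_l\E(F-F_l)^2$.
Taylor's formula gives
\begin{align*}
|F-F_l|\le3|\partial_lF|+\frac{C_K}{n}\sum_ja_j(1+|\hat y_j|)^K .
\end{align*}
Since $y\mapsto\hat y$ is an isometry, $\sum_l|\partial_lF|^2\le\sum_j|\nabla p_j(\hat y_j)|^2$.
We apply the Cauchy--Schwarz inequality to the second term.
By Hoeffding's inequality the $\hat y_j$ have uniformly sub-Gaussian tails, so their moments are bounded, and (\ref{ES}) follows.

Now let $b$ be arbitrary and put $Y_j=\hat x_j-\hat b_j$.
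We have $\E|Y_j|^2=1-\eps$, and the fourth cumulants of $Y_j$ are $O(1/n)$.
Therefore
\begin{align*}
\E I_j^2={}&\lambda_j^2+4\lambda_j(1-\eps)+2(1-\eps)^2\\
&+|\E Y_j^2|^2+2\re\big(\hat b_{-j}^2\,\E Y_j^2\big)+4\re\big(\hat b_{-j}\,\E Y_j|Y_j|^2\big)+O(1/n).
\end{align*}
Parseval's identity gives $\sum_j|\E Y_j^2|^2\le2$.
Since $|\E(x_l-b_l)^3|\le2|b_l|$, we have $|\E Y_j|Y_j|^2|\le2\sqrt{\eps/n}$.
Also $\sum_j|\hat b_j|\le n\sqrt\eps$ and $\eps\sqrt n\le\sqrt W$.
So the second line sums to $O(1+\sqrt W)$, while the first sums to $W+2n-2n\eps^2$.
For the variance we use (\ref{ES}) with $a_j^2=C(1+\lambda_j^3)$ and $\sum_j\lambda_j^3\le W^{3/2}$.
Thus, for every bias,
\begin{align}
\E\tilde V=\Delta+O\Big(\frac{1+\sqrt W}{\sqrt n}\Big),\qquad
\Var\tilde V=O\Big(1+\frac{W^{3/2}}{n}\Big). \label{meanvar}
\end{align}

\subsection{Distribution of polynomial statistics}
In the rest of Section 2 we assume
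\begin{align}
W=O(\sqrt n),\qquad\text{and hence}\qquad\eps=O(n^{-1/4}). \label{local}
\end{align}
Put $y_l=(x_l-b_l)/\sqrt{1-\eps}$ and $Z_j=\hat y_j$, so that $Z_{-j}=\bar Z_j$.
Let $n$ be so large that $\eps\le1/2$.
From $\E y_l^2=(1-b_l^2)/(1-\eps)$ and Parseval's identity,
\begin{align}
\E Z_jZ_k=1_{\{j+k\equiv0\}}+w_{j+k},\quad w_0=0,\quad|w_h|\le2\eps,\quad\sum_h|w_h|^2\le4\eps. \label{cov}
\end{align}
By independence, every joint cumulant of order $s\ge3$ of the $Z_j$ is $O(n^{1-s/2})$.

Moments are polynomials in cumulants.
So if $j\in J$ and $p_j$ is a polynomial of bounded degree with $\int p_j\,d\gamma=0$, then $|\E p_j(Z_j)|\le C\|p_j\|(|w_{2j}|+n^{-1/2})$.
With (\ref{ES}), (\ref{cov}) and the Cauchy--Schwarz inequality, this gives
\begin{align}
\E\Big(\sum_{j\in J}p_j(Z_j)\Big)^2\le C\sum_{j\in J}\|p_j\|^2 \label{L2}
\end{align}
for such polynomials.

Consider the sums
\begin{align*}
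U_m=\frac{1}{\sqrt{n/2}}\sum_{j\in J}\ell_m(|Z_j|^2).
\end{align*}
We have $\E U_1=0$.
The sum $2\sum_{j\in J}|Z_j|^2$ differs from $\sum_ly_l^2$ by at most two terms of bounded variance, and $\Var y_l^2\le Cb_l^2$.
Hence $U_1\to0$ in $L^2$.

Next we compute $\E U_{m_1}\cdots U_{m_p}$ for $m_1,\dots,m_p\ge2$.
We use the identity
\begin{align*}
m!\,\ell_m(|z|^2)=\partial_s^m\partial_t^m\exp(sz+t\bar z-st)\big|_{s=t=0}.
\end{align*}
Give the $i$-th factor of $\prod_im_i!\,\ell_{m_i}(|Z_{j_i}|^2)$ a set of $2m_i$ \emph{legs}, half of them marked $Z_{j_i}$ and half $\bar Z_{j_i}$.
The expectation of the product is a sum, over partitions of the legs, of the product of the joint cumulants of the blocks.
Blocks of size one vanish.
Since $\E|Z_j|^2=1$, the term $-st$ removes exactly the blocks consisting of one $Z$ and one $\bar Z$ of the same factor.

Split each remaining block of size two into the two terms of (\ref{cov}), called an \emph{exact pair} and a \emph{$w$-pair}.
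All $j_i$ lie in $J$, so a non-zero exact pair joins a $Z$ and a $\bar Z$ of two different factors and forces their frequencies to agree.
The exact pairs divide the factors into connected clusters, each with at most $n$ possible frequencies.
Every block of size $s$ other than an exact pair is $O(n^{-s/8})$.
A cluster with only one factor has at least four legs in such blocks.
So if there are $k_1$ clusters with one factor and $k_2$ larger clusters, the sum over frequencies is
\begin{align*}
O(n^{k_1+k_2}\,n^{-k_1/2})=O(n^{p/2}).
\end{align*}
The bound improves to $o(n^{p/2})$ in each of the following cases.
\begin{itemize}
\item A cluster has three or more factors. Then $k_1/2+k_2<p/2$.
\item A block has size $s\ge3$. Its cumulant is $o(n^{-s/8})$.
\item There is a $w$-pair. Its index is $0$, or $\pm2j$, or $\pm j\pm k$, where $j$ and $k$ are frequencies of different clusters.
By (\ref{cov}), its absolute value has average $O(\sqrt{\eps/n})=o(n^{-1/4})$ over these frequencies.
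\end{itemize}
In the surviving terms the factors are matched in pairs of equal degree $m$, and each such pair contributes $m!^2|J|$.
After normalization these are the moments of independent standard normal variables.
Therefore
\begin{align}
(U_2,\dots,U_K)\ \Longrightarrow\ N(0,\mathrm{Id})\qquad\text{for every fixed }K, \label{CLT}
\end{align}
with convergence of all moments.

We apply this to $\tilde V$.
The non-constant coefficients of $|\hat b_j+\sqrt{1-\eps}\,z|^4-|z|^4$ are $O(\eps+\lambda_j^{1/2}+\lambda_j^{3/2})$, and their squares sum to $o(n)$.
By (\ref{ES}), we may replace $I_j$ by $|Z_j|^2$ in $\tilde V-\E\tilde V$, with an error tending to $0$ in $L^2$.
Since $t^2=2+4\ell_1(t)+2\ell_2(t)$, we obtain from (\ref{meanvar})
\begin{align}
\tilde V-\Delta=U_2+o_{\Prob}(1). \label{V}
\end{align}

\subsection{Characteristic function of two Fourier coefficients}
To pass from polynomials to step functions, we need the joint law of two Fourier coefficients with an error $o(1/n)$.
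For this we must show that they do not concentrate near a lattice.
Estimates of this kind go back to Konyagin and Schlag \cite{KS}, and the use of high-order differences follows Cook and Nguyen \cite{CN}.
The version below tolerates overwritten bits in arbitrary positions.

Let $J^*$ be the set of $j\in J$ whose order $n/\gcd(j,n)$ exceeds $n^{1/5}$.
Then $|J\setminus J^*|\le n^{2/5}$.
Take distinct $j,k\in J^*$ and complex $A,B$ with $|A|,|B|\le n^3$, and put
\begin{align*}
v_l=\re\big(Ae(jl/n)+Be(kl/n)\big).
\end{align*}
Write $\tn{\cdot}$ for the distance to the nearest integer.
We claim that there is an absolute constant $c>0$ such that, for large $n$,
\begin{align}
\frac1n\sum_l\tn{v_l}^2\ge c\min(1,|A|^2+|B|^2). \label{lattice}
\end{align}

If $|A|+|B|\le1/2$, then $\tn{v_l}=|v_l|$, and the left side equals $(|A|^2+|B|^2)/2$ by orthogonality.

Otherwise we may assume $|A|\ge1/4$.
Let $N=\lfloor n^{1/10}\rfloor$.
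By the pigeonhole principle there is $1\le h_0\le N^2$ with $\tn{h_0j/n}\le1/N$ and $\tn{h_0k/n}\le1/N$.
Since $j\in J^*$, the number $h_0j/n$ is not an integer.
Put
\begin{align*}
\Gamma(h)=|A|\,|e(hj/n)-1|^{40}+|B|\,|e(hk/n)-1|^{40}.
\end{align*}
Then $\Gamma(h_0)=O(1/n)$ and $\Gamma(2h)\le2^{40}\Gamma(h)$.
Repeated doubling of $h_0$ eventually gives $\tn{hj/n}\ge1/4$, and then $\Gamma(h)>1/2$.
So some $h$ satisfies $2^{-41}<\Gamma(h)\le1/2$.

The 40th difference of $v$ with step $h$ has the same form as $v$, with coefficients satisfying $|A'|+|B'|=\Gamma(h)$.
By the first case, its mean square distance to the integers is at least $2^{-84}$.
It is also an integer combination of cyclic shifts of $v$, and the absolute values of the coefficients sum to $2^{40}$.
The triangle inequality now proves (\ref{lattice}).

Let $\varphi$ be the characteristic function of $Z=(Z_j,Z_k)\in\mathbb R^4$.
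We can write $t\cdot Z=\pi\sum_lv_l(x_l-b_l)$ with $|A|^2+|B|^2=|t|^2/(\pi^2n(1-\eps))$.
Moreover,
\begin{align*}
|\E e^{i\pi v_lx_l}|^2=1-(1-b_l^2)\sin^2\pi v_l\le\exp\big(-4(1-b_l^2)\tn{v_l}^2\big),
\end{align*}
and $\sum_lb_l^2\tn{v_l}^2\le2n\eps\min(1,|A|^2+|B|^2)$.
As $\eps\to0$, (\ref{lattice}) gives
\begin{align}
|\varphi(t)|\le\exp\big(-c'\min(|t|^2,n)\big)\qquad(|t|\le n^3) \label{cf}
\end{align}
for large $n$, with an absolute constant $c'>0$.

\subsection{Distribution of $D$}
We combine polynomial approximation with an Edgeworth-type expansion, as is done for smooth distributions in \cite{FS}.
All estimates are uniform in distinct $j,k\in J^*$.

For complex $t$ with $|t|\le n^{1/8}$, (\ref{cov}) and Taylor's formula give
\begin{align*}
\varphi(t)e^{t\cdot t/4}=\exp O\big(\eps|t|^2+|t|^3/\sqrt n\big)=O(1).
\end{align*}
Let $R$ be the Taylor polynomial of degree $31$ of this function.
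By Cauchy's estimates, its coefficients of degree $s$ are $O(n^{-s/8})$, and the remainder is $O(|t|^{32}n^{-4})$ on this ball.

Let $Z'=Z+n^{-2}G'$, where $G'$ is an independent standard Gaussian vector in $\mathbb C^2$.
Its characteristic function is $\varphi(t)\exp(-n^{-4}|t|^2/4)$, and
\begin{align*}
\int_{\mathbb R^4}\big|\varphi(t)e^{-n^{-4}|t|^2/4}-R(t)e^{-|t|^2/4}\big|\,dt=O(n^{-4}).
\end{align*}
Here we use the Taylor estimate for $|t|\le n^{1/8}$, the bound (\ref{cf}) for $n^{1/8}<|t|\le n^3$, and the Gaussian factors for $|t|>n^3$.
By Fourier inversion, $Z'$ has density
\begin{align}
\pi^{-2}e^{-|z|^2}H(z)+O(n^{-4}), \label{density}
\end{align}
where $H$ is a polynomial of degree at most $31$ which tends to $1$ coefficientwise.

Fix $K\ge16$, and let $\Pi$ be the orthogonal projection of $L^2(\gamma)$ onto the polynomials of degree at most $2K$.
Put
\begin{align*}
f_j(z)=f\big(|\hat b_j+\sqrt{1-\eps}\,z|^2\big),\qquad f_*(z)=f(|z|^2),\qquad g_j=f_j-\Pi f_j,
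\end{align*}
so that $f(I_j)=f_j(Z_j)$.
Let $\chi(z_1,z_2)$ be either $g_j(z_1)g_k(z_2)$ or $g_j(z_1)^2$.
This is a piecewise polynomial of bounded degree with bounded coefficients.
It jumps only when $z_1$ or $z_2$ crosses one of a bounded number of circles of bounded radius.

We compare $\E\chi(Z)$ with $\E\chi(Z')$.
By the sub-Gaussian tails, the event that $|Z|$ or $|G'|$ exceeds $\log n$ contributes less than any power of $n$.
Outside this event, $|\chi(Z)-\chi(Z')|\le n^{-2}(\log n)^{O(1)}$, unless a component of $Z'$ is within $n^{-2}\log n$ of one of the circles.
That exception has probability at most $n^{-2}(\log n)^{O(1)}$, because the density (\ref{density}) is bounded.
Using (\ref{density}) on $|z|\le2\log n$, we get
\begin{align*}
\E\chi(Z)=\int\chi H\,d(\gamma\otimes\gamma)+O(n^{-3/2}).
\end{align*}
For the first choice of $\chi$ the integral vanishes, since $g_j$ is orthogonal to all polynomials of degree at most $31$.
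For the second it is $\|g_j\|^2+o(1)$.
Hence
\begin{align}
\E\Big(\sum_{j\in J^*}g_j(Z_j)\Big)^2=\sum_{j\in J^*}\|g_j\|^2+o(n). \label{rem}
\end{align}

The function $f$ is bounded and almost everywhere continuous, and the average of the $\lambda_j$ is $\eps\to0$.
Therefore $\sum_j\|f_j-f_*\|^2=o(n)$.
Put $Q(\lambda,\eps)=\E f(|\sqrt\lambda+\sqrt{1-\eps}\,G|^2)$ and write
\begin{align}
f_j(z)=Q(\lambda_j,\eps)+\sum_{m=1}^Kc_m\ell_m(|z|^2)+p_j(z)+g_j(z), \label{decomp}
\end{align}
where $p_j=\Pi(f_j-f_*)-\int(f_j-f_*)\,d\gamma$.
By (\ref{L2}), the sum of $p_j(Z_j)$ over $J^*$ is $o_{\Prob}(\sqrt n)$.

It remains to sum the first term of (\ref{decomp}).
For $f=1_{[0,u)}$ and $s=1-\eps$ we have
\begin{align*}
Q(\lambda,\eps)=\frac1s\int_0^ue^{-(t+\lambda)/s}\sum_{m\ge0}\frac{(\lambda t/s^2)^m}{m!^2}\,dt .
\end{align*}
So for every step function, $Q$ and each of its partial derivatives are bounded on $[0,\infty)\times[0,1/2]$.
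The radial heat equation reads $\partial_\eps Q=-(\lambda\partial_\lambda^2+\partial_\lambda)Q$.
Expanding in $\eps$, we find
\begin{align*}
Q(\lambda,\eps)=c_0+c_1\lambda+\psi(\lambda)-\eps(c_1+2c_2\lambda)+c_2\eps^2+O(\eps\lambda^2+\eps^2\lambda+\eps^3).
\end{align*}
Since $\sum_j\lambda_j=n\eps$, the terms with $c_1$ cancel in the sum, and
\begin{align*}
\sum_j\big(Q(\lambda_j,\eps)-c_0\big)=\sum_j\psi(\lambda_j)-c_2n\eps^2+o(\sqrt n).
\end{align*}
The sum over $J^*$ is half of this up to $O(n^{2/5})$, because $\lambda_j=\lambda_{-j}$ and $Q$ is bounded.

The frequencies outside $J^*$ are negligible in $D$ since $f$ is bounded, and in $U_m$ by (\ref{L2}).
Thus (\ref{rem}), (\ref{decomp}) and $U_1\to0$ give
\begin{align*}
\sigma(D-\delta)=\sum_{m=2}^Kc_mU_m+\xi_K+o_{\Prob}(1),\qquad\limsup_{n\to\infty}\E\xi_K^2\le\sum_{m>K}c_m^2 .
\end{align*}
We use (\ref{CLT}) and (\ref{V}), and then let $K\to\infty$.
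This proves the following.

\begin{theorem}\label{thm:law}
Let the bits be independent with $W=O(\sqrt n)$, and let $f$ be a fixed step function.
With the shifts (\ref{shifts}), the pair $(\tilde V-\Delta,\,D-\delta)$ converges in distribution to a centered bivariate normal vector with unit variances and correlation $r$.
\end{theorem}

If also $\max_j\lambda_j\to0$, then $\delta=r\Delta+o(1)$.
A step function is not a quadratic polynomial, so $|r|<1$.
Hence no fixed step function matches the variance test when all spectral lines are weak.

The algorithm in \cite[Section 3]{IU} saves time by summing over $0\le j<n/2$ only, for even $n$.
Its statistic differs from $\tilde V$ by $(I_0^2-I_{n/2}^2)/\sqrt{8n}$.
Our results are stated for the full sum.
They also hold for the shortened one when $\lambda_0+\lambda_{n/2}=o(n^{1/4})$, as in Theorem \ref{thm:comb}.

\section{Comparison of the two tests}
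Let $f=1_{[u,\infty)}$ and $\nu_i=e^{-u}u^i/i!$.
The variable $|\sqrt\lambda+G|^2$ has the gamma distribution with random shape $1+M$, where $M$ is Poisson with mean $\lambda$.
Hence
\begin{align}
Q(\lambda)=\E(\nu_0+\dots+\nu_M),\quad Q'(\lambda)=\E\nu_{M+1},\quad Q''(\lambda)=\E(\nu_{M+2}-\nu_{M+1}). \label{poisson}
\end{align}
In particular $c_0=\nu_0$, $c_1=\nu_1$, $c_2=\nu_2-\nu_1$ and $\sigma^2=\nu_0(1-\nu_0)-\nu_1^2$.

In this section we take $u=\log20$.
Then $D=-d+o(1)$ with $a=0.095/\sigma^2\approx3.7903$, which agrees with the constant in \cite{Iwasaki}.
Also
\begin{align}
r=\frac{u^2/2-u}{\sqrt{19-u^2}}=0.4710\ldots. \label{r}
\end{align}
To four decimal places, $\nu_1,\dots,\nu_6$ are
\begin{align*}
0.1498,\quad0.2244,\quad0.2240,\quad0.1678,\quad0.1005,\quad0.0502,
\end{align*}
and the later terms are smaller.
So $|\nu_{i+2}-\nu_{i+1}|$ is largest at $i=0$.
By (\ref{poisson}), $|Q''|\le c_2$, and therefore
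\begin{align}
|\psi(\lambda)|\le\frac{c_2}{2}\lambda^2\qquad(\lambda\ge0). \label{psi}
\end{align}

Fix a level $\alpha\in(0,1)$.
For a standard normal variable $\zeta$, define $z_\alpha$ by $\Prob(|\zeta|>z_\alpha)=\alpha$, and put
\begin{align*}
\beta(t)=\Prob(|\zeta+t|>z_\alpha).
\end{align*}
This function increases with $|t|$ from $\alpha$ to $1$.

\subsection{Four repetitions}
The inequality (\ref{psi}) would give $|\delta|\le r\Delta$ at once, were it not for the terms $n\eps^2$ in (\ref{shifts}).
These terms can cancel the shift of $\tilde V$.
We show that four repetitions prevent the cancellation.

Let $b$ have period $P\le n/4$.
We construct real numbers $\phi_j$ with
\begin{align}
|\phi_j|\le2,\qquad\sum_j\phi_j\lambda_j=n\eps,\qquad\sum_j\phi_j^2\le\frac37n. \label{phi}
\end{align}
If $P$ divides $n$, then $\lambda_j=0$ unless $n/P$ divides $j$.
In this case we take the indicator of these $P$ frequencies.

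Suppose that $P$ does not divide $n$.
The cyclic autocorrelation of $b$ is
\begin{align*}
C_h=\sum_lb_lb_{(l+h)\bmod n}=\sum_j\lambda_j\cos(2\pi jh/n).
\end{align*}
Let $\tilde b$ be the $P$-periodic extension of $b$ to $\mathbb Z$.
For $s=0,1,\dots,4$,
\begin{align*}
C_0-C_{sP}=\sum_{n-sP\le l<n}\big(\tilde b_l^2-\tilde b_l\tilde b_{l-n}\big).
\end{align*}
The summand has period $P$, so the right side is proportional to $s$.
It follows that $7C_0=3C_0+4C_P+2C_{2P}-2C_{4P}$.
Thus
\begin{align*}
\phi_j=\frac17\big(3+4\cos\vartheta_j+2\cos2\vartheta_j-2\cos4\vartheta_j\big),\qquad\vartheta_j=\frac{2\pi jP}{n},
\end{align*}
has the first two properties in (\ref{phi}).
None of $P,2P,\dots,8P$ is a multiple of $n$, so the four terms are orthogonal.
The mean of $\phi_j^2$ is $(9+8+2+2)/49=3/7$, as required.

By (\ref{phi}) and the Cauchy--Schwarz inequality, $2n\eps^2\le\frac67W$.
Hence
\begin{align}
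\frac{W}{7\sqrt{8n}}\le\Delta\le\frac{W}{\sqrt{8n}}. \label{size}
\end{align}
After passing to a subsequence, there are two cases.

Suppose first that $W/\sqrt n\to\infty$.
By (\ref{size}) and (\ref{meanvar}), we have $\Delta\to\infty$, $\E\tilde V\sim\Delta$ and $\Var\tilde V=o(\Delta^2)$.
So the power of the variance test tends to $1$, and so do $\beta(\Delta)$ and $\beta(r\Delta)$.

Suppose next that $W=O(\sqrt n)$, so that Theorem \ref{thm:law} applies.
Call $\lambda_j$ small if $\lambda_j\le n^{-1/8}$ and large otherwise.
Write $W=W_0+W_1$, where $W_0$ comes from the small values.
The large values sum to at most $n^{1/8}W=O(n^{5/8})$.
Therefore (\ref{phi}) gives $n\eps\le\sqrt{3nW_0/7}+O(n^{5/8})$, and
\begin{align}
W_0-2n\eps^2\ge-o(\sqrt n). \label{small}
\end{align}
We use $\psi(\lambda)=c_2\lambda^2/2+O(\lambda^3)$ for the small values and (\ref{psi}) for the large ones.
By (\ref{small}),
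\begin{align*}
\Big|\sum_j\psi(\lambda_j)-c_2n\eps^2\Big|
&\le\frac{c_2}{2}|W_0-2n\eps^2|+\frac{c_2}{2}W_1+o(\sqrt n)\\
&=\frac{c_2}{2}(W-2n\eps^2)+o(\sqrt n).
\end{align*}
That is, $|\delta|\le r\Delta+o(1)$.

Periodicity was used only for (\ref{size}) in the first case and for (\ref{small}) in the second.
If $n\eps^2=o(\sqrt n)$, each holds for large $n$ in its case without periodicity.
We have proved our main result.

\begin{theorem}\label{thm:four}
Let the bits be independent.
Assume either that the bias has a period $P\le n/4$, or that $\sum_lb_l^2=o(n^{3/4})$.
Then the powers of the variance test and of DFTT satisfy
\begin{align*}
\Prob(|\tilde V|>z_\alpha)=\beta(\Delta)+o(1),\qquad
\Prob(|D|>z_\alpha)\le\beta(r\Delta)+o(1),
\end{align*}
with $r=0.4710\ldots$ as in (\ref{r}).
In particular, the variance test is asymptotically at least as powerful as DFTT.
\end{theorem}

The sequence of biases was arbitrary, so the errors are uniform over all biases with a period at most $n/4$.
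The last assertion therefore remains true when the period and the pattern are themselves random.
Section 4 shows that $r$ cannot be lowered.

\subsection{Three repetitions}
Let $n=3P+1$.
We first build a pattern of period $P$ whose spectrum is flat enough to make $\Delta$ negative.
We then add one strong line, which brings $\Delta$ back to $0$ and hardly affects DFTT.

For a real even function $s$ of period $1$ with $\int_0^1s^2=1$, put
\begin{align*}
\kappa=\int_0^1s(\theta)^4\,\frac{19+8\cos2\pi\theta}{9}\,d\theta .
\end{align*}
The choice $s^2=1-\frac25\cos2\pi\theta$ gives $\kappa=433/225<2$.
By cutting off and renormalizing, we can fix a smooth $s$ which vanishes near $0$ and $1/2$ and still has $\kappa<2$.
Define $a_l$ by
\begin{align*}
s(\theta)\,e\Big(\frac{P\theta}{2}+\frac{P\theta|\theta|}{4}\Big)=\sum_{l\in\mathbb Z}a_le(l\theta)\qquad(|\theta|\le1/2).
\end{align*}
The phase is odd, so the $a_l$ are real.
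Its second derivative is $\pm P/2$, so van der Corput's lemma gives $a_l=O(P^{-1/2})$.
Its first derivative lies in $[P/2,3P/4]$, so integration by parts gives $a_l=O((P+|l|)^{-4})$ for $l\notin[1,P-1]$.

Fix $A>0$, and put
\begin{align*}
b_l=\sqrt{P\eta}\;a_{l\bmod P}+\mu,\qquad\eta=An^{-1/4},
\end{align*}
where $\mu>0$ is defined by $(n\mu^2)^2=(2-\kappa)n\eta^2$.
This bias has period $P$, and $\max_l|b_l|\to0$.
We have $\lambda_0\sim n\mu^2=O(n^{1/4})$.
For $0<j<n$, the identity $jP/n=(j-j/n)/3$ gives, uniformly in $j$,
\begin{align*}
\lambda_j=\eta\,s(j/n)^2\,\mathcal F\Big(\frac{j-j/n}{3}\Big)+o(\eta),\qquad
\mathcal F(t)=\frac13|1+e(t)+e(2t)|^2 .
\end{align*}
The average of $\mathcal F((i-\theta)/3)$ over $i=0,1,2$ is $1$, and the average of its square is $(19+8\cos2\pi\theta)/9$.
Taking Riemann sums in each residue class modulo $3$, we obtain
\begin{align*}
\eps\sim\eta,\qquad\sum_{j\ne0}\lambda_j^2\sim\kappa n\eta^2,\qquad W\sim2n\eta^2=2A^2\sqrt n .
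\end{align*}
So Theorem \ref{thm:law} applies, and $\Delta\to0$.
On the other hand, $\psi(\lambda_0)=O(n^{1/4})$ and the other $\lambda_j$ tend to $0$ uniformly.
Hence $\delta\to-r(2-\kappa)A^2/\sqrt8$.
Since $A$ is arbitrary, we have the following.

\begin{theorem}\label{thm:three}
For every $t>0$ there are independent bits of length $n=3P+1$, whose bias has period $P$ and satisfies $\sum_lb_l^2=O(n^{3/4})$, such that as $P\to\infty$
\begin{align*}
\Prob(|\tilde V|>z_\alpha)\to\alpha,\qquad\Prob(|D|>z_\alpha)\to\beta(t).
\end{align*}
Thus in Theorem \ref{thm:four}, $n/4$ cannot be replaced by $n/3$, and $o(n^{3/4})$ cannot be replaced by $O(n^{3/4})$.
\end{theorem}

\section{Evaluation of detection power for the comb}
\subsection{Limiting power functions}
The comb has $b_l=-(-1)^{l/T}$ when $T$ divides $l$, and $b_l=0$ otherwise.
We allow any fixed threshold $u>0$ in $f=1_{[u,\infty)}$, and assume that
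\begin{align*}
n/T^2\to\Lambda\in(0,\infty).
\end{align*}
There are $m=\lceil n/T\rceil$ overwritten bits, so $n\eps^2=O(1)$.
Summing a geometric series gives
\begin{align*}
\lambda_j=\frac1n\Big(\frac{\sin\pi m\theta_j}{\sin\pi\theta_j}\Big)^2,\qquad
\theta_j\equiv\frac{jT}{n}+\frac12\pmod1,\qquad\theta_j\in(-\tfrac12,\tfrac12],
\end{align*}
with the value $m^2/n$ when $\theta_j=0$.

Put $q=T/\gcd(n,T)$.
Let $\omega=0$ if $n/\gcd(n,T)$ is even, and $\omega=1/2$ if it is odd.
After passing to a subsequence, either $(q,\omega)$ is constant or $q\to\infty$.
In these two cases we define, respectively,
\begin{align}
\mathcal A[g]=\frac1q\sum_{i\in\mathbb Z}g\Big(\frac{i+\omega}{q}\Big)\qquad\text{and}\qquad
\mathcal A[g]=\int_{\mathbb R}g(t)\,dt. \label{average}
\end{align}

The number $t_j=n\theta_j/T$ takes each value $(i+\omega)/q$ in $(-\frac{n}{2T},\frac{n}{2T}]$ exactly $T/q$ times.
Write $\sinc t=\sin(\pi t)/(\pi t)$.
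Then $\lambda_j=\Lambda\sinc^2t_j+o(1)$ uniformly for bounded $t_j$, and $\lambda_j\le C/(1+t_j^2)$ for all $j$.
Hence, for every continuous $h$ with $h(\lambda)=O(\lambda)$ near $0$,
\begin{align*}
\frac1T\sum_jh(\lambda_j)\to\mathcal A\big[h(\Lambda\sinc^2)\big].
\end{align*}
In particular $W=O(\sqrt n)$.
Taking $h(\lambda)=\lambda^2$ and $h=\psi$, we get
\begin{align}
\Delta\to\Delta_\infty=\frac{\mathcal A[\sinc^4]}{\sqrt8}\Lambda^{3/2},\qquad
\delta\to\delta_\infty=\frac{\mathcal A[\psi(\Lambda\sinc^2)]}{\sigma\sqrt{2\Lambda}}. \label{comb}
\end{align}

The Fourier transform of $\sinc^2$ is $(1-|\xi|)_+$.
That of $\sinc^4$ is its convolution with itself, which equals $2/3$ at $0$, equals $1/6$ at $\pm1$, and vanishes for $|\xi|\ge2$.
By Poisson summation, $\mathcal A[\sinc^2]=1$ and
\begin{align}
\mathcal A[\sinc^4]=
\begin{cases}
1&(n/T\text{ is an even integer}),\\
1/3&(n/T\text{ is an odd integer}),\\
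2/3&(n/T\text{ is not an integer}).
\end{cases} \label{cases}
\end{align}

Finally we determine the sign of $\delta_\infty$, which is continuous in $\Lambda$.
By dominated convergence,
\begin{align*}
\lim_{\Lambda\to0}\frac{\delta_\infty}{\Delta_\infty}=r,\qquad
\lim_{\Lambda\to\infty}\frac{\mathcal A[\psi(\Lambda\sinc^2)]}{\Lambda}=-c_1<0 .
\end{align*}
If $u>2$, then $r>0$, so $\delta_\infty$ has a positive zero.
If $u\le2$, then $\nu_{i+2}\le\nu_{i+1}$ for all $i\ge0$, strictly for $i\ge1$.
In that case (\ref{poisson}) shows that $\psi<0$ on $(0,\infty)$, so $\delta_\infty<0$.
With Theorem \ref{thm:law}, we obtain the following.

\begin{theorem}\label{thm:comb}
Let the comb be written into independent fair bits, with $n/T^2\to\Lambda\in(0,\infty)$ and with either $(q,\omega)$ constant or $q\to\infty$.
\begin{enumerate}
\item The powers of the variance test and of DFTT with threshold $u$ converge to $\beta(\Delta_\infty)$ and $\beta(\delta_\infty)$, given by (\ref{average})--(\ref{cases}).
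\item As $\Lambda\to0$, $\delta_\infty/\Delta_\infty\to r$.
So the constant in Theorem \ref{thm:four} is optimal.
\item There is a value $\Lambda>0$ at which the limiting power of DFTT equals $\alpha$ if and only if $u>2$.
This includes the NIST threshold $u=\log20$.
\end{enumerate}
\end{theorem}

The blind spot has a simple cause.
A line of strength $\lambda$ adds $Q(\lambda)-c_0$ to the expected number of peaks.
By Parseval's identity it also takes energy from the other frequencies, which removes about $c_1\lambda$ peaks.
When $u>2$, the first effect is larger for weak lines and the second is larger for strong lines.

\subsection{Numerical values}
The numbers in this subsection are rounded values of (\ref{comb}) for $u=\log20$ and $\alpha=0.01$.
They are not simulation results, and no proof depends on them.

If $2T$ divides $n$, then $\delta_\infty=\psi(\Lambda)/(\sigma\sqrt{2\Lambda})$.
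It vanishes at $\Lambda\approx5.23$, that is, at $T\approx0.437\sqrt n$.
Table \ref{tab} shows that the variance test then rejects about 95\% of single sequences, while DFTT rejects 1\%.

\begin{table}[h]
\begin{center}
\caption{Limiting shifts and powers for the comb when $2T$ divides $n$.}
\label{tab}
\begin{tabular}{ccccc}
\hline
$\Lambda$&$\Delta_\infty$&$\delta_\infty$&Variance test&DFTT\\
\hline\hline
2.5&1.40&0.22&0.12&0.012\\
5.23&4.23&0.00&0.95&0.010\\
10&11.2&$-0.79$&1.00&0.038\\
\hline
\end{tabular}
\end{center}
\end{table}

The dependence on divisibility can be seen in published data.
Okada and Umeno \cite[Table 2]{Okada} tested sets of 1000 sequences with $n=10^5$, and their proportion test allows at most 18 rejected sequences per set.
With $a=3.8$, none of their ten sets passed at $T=100$, but eight passed at $T=101$.
For $T=100$ we have $2T\mid n$ and $\delta_\infty\approx-0.79$, which predicts about 38 rejections per set.
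For $T=101$ we have $q=101$ and $\delta_\infty\approx-0.32$, which predicts about 14.
This agrees with the observed jump.

\section{Conclusion}
For independent bits, the advantage which Iwasaki and Umeno observed for one defect holds asymptotically for every bias that repeats at least four times.
The optimal bound on the ratio of the shifts is $0.4710\ldots$, and three repetitions are not enough.
Against the comb with $T\asymp\sqrt n$, DFTT has a blind spot exactly when its threshold is exceeded with probability less than $e^{-2}\approx13.5\%$.
The 5\% rule of NIST lies in this range.

Two problems remain.
We have not determined the infimum of the real numbers $\rho$ for which Theorem \ref{thm:four} holds under $P\le n/\rho$; our results place it between $3$ and $4$.
We have also not treated dependent bits, apart from mixtures of the models above.

\end{document}
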